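# Exact angular halfspace depth of random samples: A square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for the angular halfspace depth (*ahD*) of $n$ directions in $\mathbb S^{d-1}$ take time of order $n^{d-1}$, up to logarithms, whether one depth or all $n$ depths are required. We study this cost when $d\ge3$ is fixed and the data are independent draws from an unknown distribution, on which nothing is assumed. We show that the exact depths of any $m\le n$ points can be computed in expected time $O(n^{\varepsilon}\sqrt{m\,n^{d-1}})$, for every $\varepsilon>0$. The whole sample is therefore ranked in expected time $O(n^{d/2+\varepsilon})$. Under the randomized strong exponential time hypothesis, both exponents are optimal for $d\ge4$, and the first is optimal for $d=3$ when $m\le n^{2/3}$. For such samples we also compute an angular median in $\mathbb S^{d-1}$, or a Tukey median in $\mathbb R^d$, in expected time $O(n^{(d-1)/2+\varepsilon})$. The algorithms are exact on every dataset, and randomness affects only their running time.

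**Keywords** Angular halfspace depth · Exact computation · Tukey median · Average-case complexity

**Mathematics Subject Classification** 62H11 · 68Q25 · 68U05

## 1 Angular halfspace depth: The cost of ranking a sample

Observations on a sphere have no natural order, and depth functions supply one. For a dataset $X=(x_1,\dots,x_n)$ in $\mathbb S^{d-1}$, the *angular halfspace depth* of $z\in\mathbb S^{d-1}$ (Small 1987; Liu and Singh 1992) is

$$ahD(z|X)=\min_{p\neq0:\ p'z\ge0}\#\{i: p'x_i\ge0\}.$$

It is the directional counterpart of the halfspace depth $hD$ of Tukey (1975). Sorting a sample by depth ranks it from the centre outwards, and a point of maximum depth is called a median.

Both depths are expensive. One value of $hD$ in $\mathbb R^d$ is computed in time $O(n^{d-1}\log n)$ (Rousseeuw and Struyf 1998; Dyckerhoff and Mozharovskyi 2016), or faster if the depth is small (Bremner et al. 2008). For $d\ge3$, a Tukey median takes expected time $O(n^{d-1})$ (Chan et al. 2022). Dyckerhoff and Nagy (2025) obtained the bound $O(n^{d-1}\log n)$ for $ahD$, and found that it covers the depths of all sample points at once.

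There is evidence that such exponents cannot be lowered in the worst case; see Munteanu et al. (2026) for the closely related maximum halfspace discrepancy. That problem can be solved much faster if an additive error is allowed (Matheny and Phillips 2021), but approximate depths do not determine ranks.

In statistics the data are usually a sample, and nonparametric methods assume little about its distribution. We ask what exact depths cost in this setting, and whether $n$ of them still cost as much as one. By a *random sample* we mean $n$ independent observations from a common distribution that is unknown to the algorithm. Atoms and degeneracies are allowed, so a bootstrap resample of any dataset qualifies.

**Theorem 1** *Fix $d\ge3$ and $\varepsilon>0$. There is a randomized algorithm that, for every dataset $X$ of $n$ points in $\mathbb S^{d-1}$ and any $m\le n$ points $z_1,\dots,z_m$, returns the exact values $ahD(z_j|X)$. If $X$ is a random sample, its expected running time is*

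$$O\big(n^{\varepsilon}\sqrt{m\,n^{d-1}}\big).$$

*The constant does not depend on the distribution, and the points $z_j$ may depend on $X$.*

The strong exponential time hypothesis (SETH; Impagliazzo and Paturi 2001) says that no $\theta<1$ has the property that, for every $\kappa$, $\kappa$-SAT on $v$ variables is solvable in time $O(2^{\theta v})$. We assume it for bounded-error randomized algorithms in the machine model under consideration.

**Theorem 2** *Assume SETH, and fix $d\ge3$ and $\varepsilon>0$. No exact algorithm achieves either of the following expected running times uniformly over random samples from all distributions on $\mathbb S^{d-1}$:*

1. *$O(n^{-\varepsilon}\sqrt{m\,n^{d-1}})$ for the depths of $m=\lceil n^\mu\rceil$ given points, where $\mu\in[0,(d-1)/3]$ is fixed;*
2. *$O(n^{d/2-\varepsilon})$ if $d\ge4$, or $O(n^{4/3-\varepsilon})$ if $d=3$, for the depths of all sample points.*

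Under SETH and for $d\ge4$, ranking a sample thus costs $n^{1/2+o(1)}$ times as much as one depth. Our method also applies to medians and to Euclidean data.

**Theorem 3** *Fix $d\ge3$ and $\varepsilon>0$. For a random sample from any distribution, an angular halfspace median in $\mathbb S^{d-1}$, or a Tukey median in $\mathbb R^d$, can be computed exactly in expected time $O(n^{(d-1)/2+\varepsilon})$. The depths $hD$ of all sample points in $\mathbb R^d$ can be computed exactly in expected time $O(n^{(d+1)/2+\varepsilon})$.*

**Table 1** Running times for $d\ge3$, with logarithms and factors $n^{\pm\varepsilon}$ omitted

| Task | Earlier, any dataset | Here, random sample | Lower bound under SETH |
|---|---|---|---|
| $ahD$, one point | $n^{d-1}$ | $n^{(d-1)/2}$ | matching |
| $ahD$, $m\le n$ points | $n^{d-1}$ | $\sqrt{mn^{d-1}}$ | matching if $d\ge4$ or $m\le n^{2/3}$ |
| $ahD$, all sample points | $n^{d-1}$ | $n^{d/2}$ | matching if $d\ge4$; $n^{4/3}$ if $d=3$ |
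| $hD$, all sample points | $n^d$ | $n^{(d+1)/2}$ | not studied |
| Tukey median | $n^{d-1}$ | $n^{(d-1)/2}$ | not studied |

The argument has three parts.

(i) In Section 2 we show that the nearly minimizing hemispheres of a random sample form a few small clusters, simultaneously for all points $z$.

(ii) In Section 3 we turn this property into an exact algorithm. The factor $\sqrt m$ comes from a bound on the sum of squared cell complexities in a hyperplane arrangement.

(iii) In Section 4 we construct distributions for which each of $m$ depths solves a separate part of a satisfiability problem, in spite of sampling noise.

### Notations

We put $D=d-1$. Only directions matter, so vectors need not be normalized. Write $f(p)=\#\{i:p'x_i\ge0\}$, and call $p$ *generic* if $p'x_i\ne0$ for all $i$. A small perturbation of $p$ never increases $f$. The minimum of $f$ over an open set, or over its closure, is therefore attained at a generic point of the open set. In particular (compare Dyckerhoff and Nagy 2025, Lemma 8),

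$$ahD(z|X)=\min\{f(p):p\text{ generic},\ p'z>0\}.\tag{1}$$

For generic $p,q$, let $\operatorname{sep}(p,q)$ be the number of indices $i$ for which $p'x_i$ and $q'x_i$ have opposite signs.

Our algorithms run on a real RAM. The symbol $\tilde O$ hides powers of $\log n$, and $n$ is assumed large. Constants may depend on $d$ and on fixed parameters such as $\varepsilon$, but never on the distribution.

## 2 From independence to geometry: Clustered datasets

If two hemispheres differ in $r$ observations, sampling noise perturbs the difference of their counts by about $\sqrt r$. Hemispheres whose counts are within $s$ of the minimum should therefore differ in about $s^2$ observations, apart from a few accidental ties.

A *wedge* in $\mathbb R^e$ is a nonempty intersection of at most $e+1$ open halfspaces whose boundaries contain the origin.

**Definition 4** A dataset of nonzero vectors in $\mathbb R^e$ is *$K$-clustered* if, for every wedge $W$ and every $s\ge1$, the set

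$$\{p\in W\text{ generic}: f(p)\le \min\nolimits_W f+s\}$$

is a union of at most $K$ sets, each of sep-diameter at most $Ks^2$.

**Theorem 5** *Fix $\eta,A>0$, and let $X$ be a random sample in $\mathbb R^d$. With probability $1-O(n^{-A})$, for every $e\le d$ and every linear map $\Lambda:\mathbb R^d\to\mathbb R^e$, the nonzero vectors among $\Lambda x_1,\dots,\Lambda x_n$ form an $n^\eta$-clustered dataset.*

The proof is in Appendix A. Its idea is to modify the sample slightly in favour of a chosen near-minimizer. The modification barely changes the law of the sample, yet it reveals which cluster was favoured. There cannot then be many clusters to choose from.

Related phenomena appear in isolation lemmas (Mulmuley et al. 1987; Beier and Vöcking 2006) and in the stability of empirical risk minimizers (Caponnetto and Rakhlin 2006). Here we need the scale $s^2$ for every $s$, uniformly over wedges.

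We shall twice use the following ball-growing lemma (see Linial and Saks 1993).

**Lemma 6** *Let a metric space have $M$ points, and let $r>0$ and $\ell\ge1+\log_2M$. In time polynomial in $M$, it can be partitioned into clusters of diameter at most $2r\ell$, coloured with at most $\ell$ colours, so that distinct clusters of one colour are more than $r$ apart.*

*Proof* Choose a remaining point, and let $B_j$ be the set of remaining points within distance $jr$ of it. The first $j$ with $\#B_{j+1}\le2\#B_j$ is at most $\log_2M$. Make $B_j$ a cluster and set $B_{j+1}\setminus B_j$ aside. Continue until no point remains. These clusters receive one colour and contain at least half of the points. Repeat with a new colour on the points set aside. ∎

## 3 Exact computation of *ahD* for clustered datasets

We work in affine hyperplanes of $\mathbb R^d$ that avoid the origin, identified with $\mathbb R^D$. A *simplex* is an open $D$-simplex in such a chart. A vector $x$, or its hyperplane $\{p:p'x=0\}$, *crosses* a simplex if $p'x$ takes both signs there.

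A *task* with parameters $(u,k)$, where $1\le u\le n$, consists of:

- a simplex $\Delta$;
- the list of the at most $u$ data points crossing $\Delta$, and the constant contribution of all other data points to $f$ on $\Delta$;
- $k\ge1$ *queries*. These are at most $n$ open halfspaces $\{p'z>0\}$ meeting $\Delta$, possibly together with the whole space, called the trivial query.

To solve the task is to find, for each query, the minimum of $f$ over its intersection with $\Delta$. Put

$$\Phi(u,k)=\sqrt k\,u^{D/2}+k\,u^{(D-1)/2}.$$

**Proposition 7** *For $d\ge3$ and $\varepsilon>0$ there are $\eta>0$ and a randomized algorithm that solves every task exactly. If the dataset has at most $n$ points and is $n^\eta$-clustered, the expected time is $O(n^\varepsilon\Phi(u,k))$.*

Fix a small $\delta\in(0,1)$, and put

$$\rho=n^\delta,\qquad \eta=\delta^2,\qquad K=n^\eta,\qquad b=C\log n,$$

where $C$ is a large constant. In this section and Appendix B, exponents written as $O(1)$ depend only on $d$.

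### 3.1 Three geometric tools

The first tool is the usual sampling argument of Haussler and Welzl (1987).

**Lemma 8** *Take at most $n$ hyperplanes in $\mathbb R^D$ with positive weights of total at most $\omega$, and let $\tau>0$. Independently keep each hyperplane of weight $w$ with probability $\min\{1,bw/\tau\}$. Except with probability $n^{O(1)}e^{-b/3}$:*

*(a) at most $2b(1+\omega/\tau)$ hyperplanes are kept;*

*(b) every simplex crossed by no kept hyperplane is crossed by total weight at most $\tau$;*

*(c) any two points separated by total weight at most $\tau$ are separated by at most $2b$ kept hyperplanes.*

*Proof* The sets of hyperplanes in (b) and (c) are determined by the sign vectors of at most $D+1$ points, so there are $n^{O(1)}$ of them. A set of weight above $\tau$ is missed with probability at most $e^{-b}$. Chernoff's inequality gives (a) and (c). ∎

Whenever we use (b), we check it on the simplices actually constructed. If a check fails, or the time bound proved below is exceeded, we solve the original task by inspecting all cells of its arrangement, in time $n^{O(1)}$. Correctness will depend only on these checks. For large $C$, failures of Lemma 8 contribute $O(1)$ to the expected time, so the analysis may assume that none occurs.

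Polytopes are triangulated by barycentric subdivision, which has one simplex for each maximal chain of faces, or *flag*. An arrangement of $N$ hyperplanes in a simplex has $O(N^D)$ flags, since a flag is determined by an ordered $D$-tuple of hyperplanes and a side of each.

The next two lemmas are proved in Appendix B. The first adapts the approximation scheme of Matheny and Phillips (2021) to many queries and a guaranteed error.

**Lemma 9** *For $1\le s\le u$, all answers to a task can be computed with additive error at most $s$ in time*

$$\rho^{O(1)}\big(u+(u/s)^D+k(u/s)^{D-1}\big).$$

For a multiset $R$ of hyperplanes, the *distance* between two of its open cells in $\Delta$ is the number of members of $R$ that separate them.

**Lemma 10** *Let $R$ consist of at most $N$ hyperplanes, $N\ge2$, and let $Z$ be a further finite collection of hyperplanes. The cells of $R$ in $\Delta$ have positive weights $c(\cdot)$ such that, for every $\beta\ge1$:*

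*(a) the sum of $c(C_1)c(C_2)$ over pairs of cells at distance at most $\beta$ is $O(\beta^{2D}N^D\log^DN)$;*

*(b) if a set $\mathcal N$ of cells, of diameter at most $\beta$ and total weight $c(\mathcal N)$, is cut by $t\ge0$ hyperplanes of $Z$, then the total number of flags of the pieces is*

$$O\Big(c(\mathcal N)+\beta^D\sum_{j=1}^Dt^jN^{(D-j)/2}\Big).$$

### 3.2 Exact algorithm

If $u<16\rho K$, we inspect all cells, in time $\rho^{O(1)}k$. Otherwise we put $s=\frac14\sqrt{u/(\rho K)}\ge1$ and proceed as follows.

**Algorithm** Exact solution of a task.

**Step 1. Coarse cells** Apply Lemma 8 to the data hyperplanes crossing $\Delta$, with unit weights and $\tau=u/\rho$. Construct and triangulate the cells of the resulting $O(b\rho)$ hyperplanes.

**Step 2. Pruning** Apply Lemma 9 to each simplex of this triangulation. For every query and every cell meeting it, this estimates the minimum of $f$ over their intersection to within $s$. A cell *survives* for a query if its estimate exceeds the smallest estimate for that query by at most $2s$.

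**Step 3. Grouping** Apply Lemma 6 to the cells, with $r=4b$. Enlarge each cluster by all cells within distance $2b$ of it, and call the result a *group*. For each query, repeatedly take a surviving cell that is not yet covered, and select the group arising from its cluster. Let $k_G$ be the number of queries that select the group $G$. Discard groups with $k_G=0$.

**Step 4. Cutting along the queries** For each group $G$ and each integer $1\le t\le\sqrt\rho$, form a subdivision of its cells.

- For $t=1$, simply triangulate them.
- For $t\ge2$, apply Lemma 8 to the boundaries of the queries selecting $G$, with unit weights and $\tau=k_G/t$. Cut the cells by the kept hyperplanes and triangulate the pieces.

Give each resulting simplex $\sigma$ the trivial query, together with those queries selecting $G$ whose boundaries cross $\sigma$. Let $k_\sigma$ be the number of queries it receives. For each $G$, retain the subdivision with the least value of $\sum_\sigma\Phi(u/\rho,k_\sigma)$.

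**Step 5. Recursion** Solve the task on every retained simplex. By Lemma 8(b), its parameters are $(u/\rho,k_\sigma)$. Answer each query by the least value found on the simplices that meet it in its selected groups. On a simplex contained in the query, use the answer to the trivial query.

#### Correctness

Every value used in Step 5 is attained by $f$ within the query. A cell containing a true minimizer survives Step 2, and so belongs to a selected group. The generic minimizers in that cell form an open set, which meets a retained simplex. The answer is therefore exact.

#### Complexity analysis

Suppose that the dataset is $K$-clustered, and fix a query. Each surviving cell contains a generic point of the query whose value is within $4s$ of the answer. The cone over $\Delta$, intersected with the query, is a wedge. These points therefore lie in at most $K$ sets of sep-diameter at most $K(4s)^2=u/\rho$.

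By Lemma 8(c), the cells meeting one such set are within distance $2b$ of each other. Each selection in Step 3 thus covers all cells meeting a new one of these sets, and

$$\sum_Gk_G\le Kk.\tag{2}$$

Let $c_G$ be the weight of $G$ from Lemma 10, with $Z$ the query boundaries. Groups have diameter $O(\log^2n)$. There are $O(\log n)$ colours, and groups of one colour are disjoint. Lemma 10(a) gives

$$\sum_Gc_G^2=\tilde O(\rho^D).\tag{3}$$

For a group $G$, consider the choice

$$t=\max\Big\{1,\big\lfloor\min\{\sqrt\rho,\ c_G\,\rho^{-(D-1)/2}\}\big\rfloor\Big\}.$$

If $t=1$, the subdivision has $O(c_G)$ simplices. Otherwise $O(bt)$ hyperplanes are added. Since $t\le\sqrt\rho$, Lemma 10(b) bounds the number of simplices by $\tilde O(c_G+t\rho^{(D-1)/2})=\tilde O(c_G)$.

In both cases $k_\sigma\le k_G/t+1$. Also $c_G/t=\tilde O(\rho^{(D-1)/2})$, because (3) gives $c_G=\tilde O(\rho^{D/2})$. The trivial query adds at most $2(u/\rho)^{D/2}$ to $\Phi$ on each simplex. The retained subdivision is at least as good as this one, so it satisfies

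$$\sum_\sigma\Phi(u/\rho,k_\sigma)=\tilde O\Big(c_G\sqrt{k_G}\,(u/\rho)^{D/2}+k_G\,u^{(D-1)/2}\Big).$$

Sum over $G$ and apply the Cauchy–Schwarz inequality with (2) and (3). The total of $\Phi$ over all subtasks is

$$\tilde O\big(\sqrt{Kk}\,u^{D/2}+Kk\,u^{(D-1)/2}\big)=\tilde O\big(K\,\Phi(u,k)\big).\tag{4}$$

We have $u/s\le4\rho\sqrt u$ and $D\ge2$, so Step 2 takes time $\rho^{O(1)}\Phi(u,k)$. The other steps, apart from recursive calls, take time $\rho^{O(1)}(u+k)$. The recursion has depth at most $1/\delta$. By (4), the total time is

$$\tilde O\big(\rho^{O(1)}K^{1/\delta}\Phi(u,k)\big)=n^{O(\delta)}\Phi(u,k).$$

Taking $\delta$ small proves Proposition 7. ∎

*Proof of Theorem 1* Solve one task on each of the $2^d$ open facets of $\{p:\|p\|_1=1\}$, and take minima as in (1). For $m\le n$ we have $\Phi(n,m)\le2\sqrt{mn^D}$. The time is $n^{O(1)}$ on every dataset. By Theorem 5 with large $A$, samples that are not $n^\eta$-clustered contribute $O(1)$ to the expectation. ∎

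### 3.3 Medians and Euclidean depth

We use the implicit linear programming theorem of Chan et al. (2022, Theorem 4.5 of the arXiv version). It concerns linear programs of fixed dimension whose constraints are described by an object of size $u$. Suppose that objects of bounded size can be solved in constant time. Suppose also that, in time $T(u)$, one can both test a candidate solution against an object and split the object into $O(1)$ objects of size at most $u/2$ with the same constraints in total. If $T(u)/u^c$ is increasing for some $c>0$, the program can be solved in expected time $O(T(u))$.

*Proof of Theorem 3* By (1), $ahD(z|X)\ge h$ if and only if $p'z\le0$ for all $p$ in the closure of $\{p\text{ generic}:f(p)<h\}$. We seek such a $z$ on each facet of $[-1,1]^d$, and find the largest feasible $h$ by binary search.

An object is a simplex $\Delta$ with its crossing list and constant contribution to $f$. Its constraints come from the closure of $\{p\in\Delta\text{ generic}:f(p)<h\}$. It is split in linear expected time by triangulating the arrangement of a constant-size sample, repeating until the lists are halved (Haussler and Welzl 1987). Testing $z$ is a task with one query. On the event of Theorem 5 we may take $T(u)=n^\varepsilon u^{(d-1)/2}$, and off that event the expected time is polynomial. This proves the claim for the angular median.

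For Euclidean data, lift $x_i$ to $(x_i,1)\in\mathbb R^{d+1}$. Then $hD(z|X)$ is the angular depth of $(z,1)$. Theorem 1 gives the bound for all sample depths.

For the Tukey median, use the same linear program with $z$ in a bounding box of the data. A test now minimizes $f$ over $W=\operatorname{cone}(\Delta)\cap\{p:p'(z,1)>0\}\subset\mathbb R^{d+1}$. Extend $f$ from $W$ to its closure by keeping the contribution of the non-crossing points constant. This leaves the minimum unchanged.

Decreasing the last coordinate of $p$ never increases the extended function, and eventually leaves $W$. The minimum is therefore attained on a facet of $\overline W$. Split these facets into $O(1)$ simplicial cones of dimension $d$. Inside each one, the function differs by a constant from the counting function of the nonzero projections of the lifted data onto its span. Theorem 5 covers all these projections simultaneously. Proposition 7 in dimension $d$ again gives $T(u)=n^\varepsilon u^{(d-1)/2}$. ∎

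## 4 Optimality: Samples that encode satisfiability

We now prove Theorem 2. The case $\mu=0$ follows from that of a small positive $\mu$ by answering the queries one at a time. So let $0<\mu\le D/3$, and put $\gamma=2\mu/(D+\mu)\in(0,\frac12]$.

Consider a $\kappa$-CNF formula on $v$ variables, without repeated clauses. Exponents in $v^{O(1)}$ may depend on $d$ and $\kappa$. Our encoding uses Chinese remaindering, as do the geometric reductions of Williams (2018) and Chen (2020).

### 4.1 Encoding the formula

Split the variables into $D$ sets of size at most $v_1=\lceil\gamma v/D\rceil$ and $D$ sets of size at most $v_2=\lceil(1-\gamma)v/D\rceil$. Cut each set into blocks of $\beta=\lceil2\log_2v\rceil$ variables, the last possibly shorter. For large $v$, every block can be given its own prime between $2^\beta$ and $2^{\beta+1}$. Put

$$g=2^{(\beta+1)\lceil v_1/\beta\rceil},\qquad w=2^{(\beta+1)\lceil v_2/\beta\rceil}.$$

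Then $g\le w$, $g^D=2^{\gamma v+o(v)}$ and $(gw)^D=2^{v+o(v)}$.

Associate the $2D$ sets with the coordinates of $a\in\{1,\dots,g\}^D$ and $c\in\{0,\dots,w-1\}^D$. Read a block's truth values from the last $\beta$ bits of the residue of its coordinate modulo its prime. By the Chinese remainder theorem, every assignment is encoded by some $(a,c)$.

Put $B=2^{\kappa(\beta+1)}=v^{O(1)}$ and $Q=2DBgw$. Represent $(a,c)$ by the *grid point* $Qa+c\in\mathbb R^D$.

For a clause, let $M_i$ be the product of the primes of its blocks that belong to $a_i$ or $c_i$. The $M_i$ are pairwise coprime. Define $\alpha_i=\prod_{j\ne i}M_j\le B$. Since $0\le\alpha'c<DBw\le Q$, the integer $\alpha'(Qa+c)$ determines both $\alpha'a$ and $\alpha'c$. Modulo $M_i$, these determine $a_i$ and $c_i$, and hence the truth of the clause.

We impose the following $T=v^{O(1)}$ *tests* on $y\in\mathbb R^D$.

- For each $i$, the coordinate $y_i$ is at distance less than $1/(4DB)$ from an integer $Qj+j^*$ with $1\le j\le g$ and $0\le j^*<w$.
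- For each clause, $\alpha'y$ is at distance less than $1/4$ from an integer $Qj+j^*$, with $0\le j\le DBg$ and $0\le j^*<DBw$, whose decoded residues satisfy the clause.

A point passes all tests exactly when its maximum-norm distance from a satisfying grid point is less than $1/(4DB)$.

Identify $y$ with $p=(y,1)$. For a condition $l<\alpha'y<r$, its *pair* consists of the vectors $(-\alpha,l)$ and $(\alpha,-r)$. A pair contributes $0$ to $f(y,1)$ if the condition holds, and $1$ otherwise. It contributes at least $1$ at any $p$ with $p_d\le0$.

Each test is a union of disjoint intervals. The pairs of all these intervals are the *test atoms*. Their total contribution is a constant minus the number of tests passed, and is at least that constant when $p_d\le0$.

### 4.2 One box for each query

Put $I_j=(Qj-1,Qj+w)$, and define the *box* of $a$ as $\prod_iI_{a_i}$. Let

$$p_a=(Qa,1),\qquad z_a=\Big(a,\ \sum_ia_i-Q\|a\|^2\Big).$$

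The halfspace $\{p'z_a>0\}$ contains the box of $a$. To force its minimizer into that box, we add the following weighted *guide atoms* for every coordinate $i$:

- the pair of $y_i\in I_j$, with weight $1$, for $1\le j\le g$;
- the vector representing $y_i\ge Qj+w$, with weight $2j+1$, for $1\le j<g$;
- the pair of $Q-1<y_i<Qg+w$, with weight $(D+1)g^2$.

Call the last pairs the *walls*. For $y$ inside the walls, let $j_i$ be the least $j$ with $y_i<Qj+w$. Up to a constant, the guide atoms contribute $\|j\|^2+\#\{i:y_i\notin I_{j_i}\}$.

If also $(y,1)'z_a>0$, then $a'j>\|a\|^2-(w+1)Dg/Q\ge\|a\|^2-1$. By integrality $a'j\ge\|a\|^2$, and hence

$$\|j\|^2\ge\|a\|^2+\|j-a\|^2.\tag{5}$$

For $p$ with $p'z_a>0$, define

$$\ell(p)=\begin{cases}0&\text{in the box of }a,\\ \max\{1,\|j-a\|_\infty\}&\text{elsewhere inside the walls},\\ g&\text{outside the walls, including }p_d\le0.\end{cases}$$

The guide contribution at $p$ exceeds that at $p_a$ by at least $\ell(p)^2$. Inside the walls this follows from (5), and outside them from the weight of the walls.

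For part 2 of the theorem we take $\mu<1$, so that $g^{D-1}\le w^2$ for large $v$. In that case we also add all vectors $\pm z_a$ as *query atoms*. Off their hyperplanes, their total contribution is constant.

### 4.3 Controlling the sampling noise

Let $\Pi$ be a sufficiently large fixed power of $v$, and put $V=\Pi^4w$. Give mass $V$ to each test atom, mass $\Pi^2V$ to each unit of guide weight, and mass $v^2$ to each query atom. Let $n$ be the total mass. Then

$$gw^2\le n\le v^{O(1)}gw^2.$$

Draw $n$ independent observations from the normalized masses. Each mass is then an expected count. With probability tending to one, every query atom occurs in the sample.

No atom has its hyperplane through $p_a$. Let $p$ also avoid these hyperplanes, with $p'z_a>0$, and write $\ell=\ell(p)$. We claim that $p$ and $p_a$ are separated by at most

$$\Pi(\ell+1)w\ \text{ test atoms},\qquad \Pi\ell g\ \text{ units of guide weight},\qquad \Pi(\ell+1)w^2\ \text{ units of query mass}.\tag{6}$$

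For $\ell=g$, these bounds cover all atoms. Inside the walls we have $\|y-Qa\|_\infty\le Q(\ell+1)$. Each test has $O(Bw)$ interval endpoints in any window of length $Q$, which gives the first bound. Only $O(\ell)$ guide atoms, each of weight $O(g)$, separate the two points, which gives the second.

For the third bound, write $\mathbf 1=(1,\dots,1)'$. The inequality $(y,1)'z_{a^*}>0$ says that $a^*$ lies in the open ball with centre $(y+\mathbf 1)/(2Q)$ whose boundary contains the origin. The balls for $y$ and for $Qa$ differ within a shell of radius $O(g)$ and thickness $O(\ell+1)$. That shell has $O((\ell+1)g^{D-1})$ integer points. This proves (6).

The difference $f(p)-f(p_a)$ is a sum of independent variables with values in $\{-1,0,1\}$. Its variance is at most the separating mass, which we denote by $\sigma^2$. There are $2^{O(v)}$ choices of $a$ and of a cell containing $p$. By Bernstein's inequality, with probability tending to one all these differences are within $\sigma\sqrt\Pi+\Pi$ of their means. On this event there are two cases.

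- If $\ell\ge1$, then (6) gives $\sigma^2\le2\ell\Pi^7w^2$, so the deviation is at most $2\ell V$. The mean is at least $(\ell^2\Pi^2-T)V>2\ell V$. Hence $f(p)>f(p_a)$.
- If $\ell=0$, then $\sigma^2\le2\Pi^5w^2$, so the deviation is less than $V/3$.

By (1), rounding $(ahD(z_a|X)-f(p_a))/V$ gives the number of tests passed at $p_a$, minus the largest number passed in the box of $a$. The formula is satisfiable exactly when that largest number is $T$ for some $a$.

#### Complexity analysis

Constructing the sample takes time $nv^{O(1)}$. The test and guide hyperplanes form $v^{O(1)}$ parallel families. Sorting and prefix sums therefore give their contributions to each $f(p_a)$, and the number of tests passed at $p_a$, in time $v^{O(1)}$.

For the query atoms, fix $a$ and all but the first coordinate of $a^*$. The values $a_1^*$ with $p_a'z_{a^*}>0$ form an interval, so prefix sums give all these contributions in time $g^{2D-1}v^{O(1)}$. Apart from computing depths, the reduction thus takes time

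$$(gw^2+g^{2D-1})\,v^{O(1)}\le2^{v+o(v)}/g.$$

Finally, $n=2^{(2-\gamma)v/D+o(v)}$. Hence $g^D=n^{\mu+o(1)}$ and $n^{(D+\mu)/2}=2^{v+o(v)}$.

An algorithm as in part 1, applied to $n^{o(1)}$ batches, would compute all required depths in expected time $2^{v+o(v)}n^{-\varepsilon}$. Stop it after a large constant multiple of that time. This gives a bounded-error algorithm for $\kappa$-SAT with running time $O(2^{\theta v})$, where $\theta<1$ does not depend on $\kappa$. That contradicts SETH.

For part 2, the vectors $z_a$ are sample points. Take $\mu=2/3$ if $d=3$, and $\mu<1$ sufficiently close to $1$ if $d\ge4$. The same contradiction follows. ∎

### 4.4 Conclusion

For $d\ge4$ and under SETH, Theorems 1 and 2 determine the distribution-free exponent of exact angular depth for every batch size from one point to the whole sample. On $\mathbb S^2$, the exponent for ranking a sample is located only between $4/3$ and $3/2$. The results are asymptotic, with constants that grow as $\varepsilon$ decreases. The algorithm has not been implemented, and we make no claim about its speed at moderate sample sizes.

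## Appendix A Proof of Theorem 5

We first treat an arbitrary family $\mathcal T$ of $M$ subsets of $\{1,\dots,2n\}$, with the Hamming distance $\#(t\triangle t^*)$. Put $\ell=1+\lceil\log_2M\rceil$. The next lemma averages the recursive teaching sets of learning theory (Doliwa et al. 2014) over a random restriction.

**Lemma 11** *For $r\ge1$ there are weights $w_t(i)\in[0,1/r]$, $t\in\mathcal T$, with $\sum_iw_t(i)\le\ell$, such that*

$$w_t(t\triangle t^*)+w_{t^*}(t\triangle t^*)\ge\tfrac12\qquad\text{whenever }\#(t\triangle t^*)\ge r.$$

*Proof* In a family of at most $M$ distinct sets, some member is distinguished from all the others by at most $\log_2M$ elements. To find it, repeatedly choose an element on which the remaining sets disagree, and keep the smaller side. Assign these elements to that member, remove it, and repeat. Any two members then differ on an element assigned to one of them.

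Include each index in a random set $R$ independently with probability $1/r$. Apply this procedure to the distinct sets $t\cap R$, and let $w_t(i)$ be the probability that $i$ is assigned to $t\cap R$. The two upper bounds are immediate. If $\#(t\triangle t^*)\ge r$, then $t\cap R\ne t^*\cap R$ with probability at least $1-1/e>1/2$, which gives the lower bound. ∎

Let $I$ be a uniformly random subset of $\{1,\dots,2n\}$, and put $f_I(t)=\#(t\cap I)$. Call $t$ *$s$-optimal* if $f_I(t)\le\min_{\mathcal T}f_I+s$.

**Lemma 12** *Fix $\eta,A,c>0$, and suppose that $M\le n^c$ and $s\ge1$. With probability $1-O(n^{-A})$, the $s$-optimal sets fall into at most $n^\eta$ classes of diameter at most $n^\eta s^2$. The bound is uniform in $\mathcal T$ and $s$.*

*Proof* Put $L=n^{\eta/2}$ and $r=Ls^2$, and apply Lemma 6. For large $n$, the clusters have diameter at most $n^\eta s^2$, and $\ell L\le n^\eta$. An $s$-optimal set is also $s$-optimal within its colour. We may therefore assume that there is only one colour, keeping the same $\ell$.

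Let $N_\sigma(I)$ be the number of clusters containing a $\sigma$-optimal set. It suffices to show that $\Pr(N_s\ge L)=O(n^{-A})$ for every fixed $A$. We shall prove that

$$\Pr(N_\sigma\ge L)\le\frac eL\Pr(N_{33\ell\sigma}\ge L)+n^{-\omega(1)}\tag{7}$$

whenever $\sigma/s$ lies between $\log^2n$ and a fixed power of $\log n$. Starting from $\sigma=s\log^2n$ and iterating (7) a sufficiently large constant number of times then proves the lemma.

*Disjoint events.* Write $t\to t^*$ if $w_t(t\triangle t^*)\ge1/4$. By Lemma 11, two sets in different clusters are related in at least one direction. The *leader* of a cluster is its minimizer of $f_I$, with ties broken in a fixed order. Let $E_t$ be the event that $t$ is a leader, is $\sigma$-optimal, and satisfies

$$f_I(t^*)>f_I(t)+\sigma\qquad\text{whenever }t\to t^*.$$

These events are pairwise disjoint. Indeed, a cluster has only one leader, and if $E_t$ holds and $t\to t^*$, then $t^*$ is not $\sigma$-optimal.

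*Favouring $t$.* Put $a_i=32\sigma w_t(i)$, which is at most $1$ for large $n$. Obtain $I^t$ from $I$ as follows. Independently for each $i$, with probability $a_i$, force $i$ to be absent if $i\in t$, and present if $i\notin t$.

Let $F=I\triangle I^t$. Indices belong to $F$ independently, with probabilities $a_i/2$. For every $t^*$,

$$f_{I^t}(t^*)-f_{I^t}(t)=f_I(t^*)-f_I(t)+\#\big(F\cap(t\triangle t^*)\big).\tag{8}$$

If $t\to t^*$, the last term has mean at least $4\sigma$. Also, $\#F$ has mean at most $16\sigma\ell$. By Chernoff's inequality, outside an event of probability $(M+1)e^{-\sigma/2}=n^{-\omega(1)}$, all these last terms exceed $2\sigma$ and $\#F\le32\sigma\ell$.

Suppose that these bounds hold, that $t$ is a $\sigma$-optimal leader for $I$, and that $N_\sigma(I)\ge L$. By (8), $I^t\in E_t$. Every difference of two counts changes by at most $\#F$, so also $N_{33\ell\sigma}(I^t)\ge L$.

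*Changing the law.* We have

$$\nu:=\sum_ia_i^2\le(32\sigma)^2\ell/r=\tilde O(1/L).$$

Let $\xi_i=1$ if index $i$ is in the state favourable to $t$, and $\xi_i=-1$ otherwise. The likelihood ratio of $I^t$ with respect to $I$ is $\prod_i(1+a_i\xi_i)\le\exp(\sum_ia_i\xi_i)$. Under the law of $I^t$, the sum has mean $\nu$. By Hoeffding's inequality, it exceeds $1$ with probability at most $e^{-1/(8\nu)}=n^{-\omega(1)}$. Thus, for every event $E$,

$$\Pr(I^t\in E)\le e\Pr(I\in E)+n^{-\omega(1)}.$$

Combining the three steps gives

$$\begin{aligned}L\Pr(N_\sigma\ge L)&\le\sum_t\Pr(t\text{ is a }\sigma\text{-optimal leader},\ N_\sigma\ge L)\\&\le e\sum_t\Pr(E_t,\ N_{33\ell\sigma}\ge L)+n^{-\omega(1)}\\&\le e\Pr(N_{33\ell\sigma}\ge L)+n^{-\omega(1)}.\end{aligned}$$

This is (7). ∎

*Proof of Theorem 5* Draw $2n$ observations $y_1,\dots,y_{2n}$ and an independent uniform subset $I$. The event $\#I=n$ has probability at least $1/(2n+1)$. Conditionally on it, $(y_i)_{i\in I}$ is distributed as $X$. Since $A$ is arbitrary, it suffices to prove the assertion for a uniform subset of any fixed $y_1,\dots,y_{2n}$.

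For a map $\Lambda$ and a wedge $W$, let $\mathcal T(\Lambda,W)$ consist of the sets $\{i:p'\Lambda y_i>0\}$, where $p\in W$ is generic for the nonzero vectors $\Lambda y_i$. Each such family has $O(n^{d-1})$ members.

There are only polynomially many distinct families. By Gordan's theorem, a system of strict homogeneous inequalities is solvable exactly when its vectors have no nontrivial nonnegative linear dependence. By Cramer's rule, the signs of minimal dependences are determined by the signs of the $e\times e$ determinants formed from the $\Lambda y_i$, the normals of $W$, and the coordinate vectors. These determinants are $O(n^d)$ polynomials of bounded degree in a bounded number of variables, namely the entries of $\Lambda$ and of the normals. Such a collection has $n^{O(1)}$ sign patterns (Pollack and Roy 1993).

Apply Lemma 12 to all these families and all $s\in\{1,\dots,2n\}$. Integer values of $s$ suffice, because counts are integers. A direction generic for the subsample can be perturbed within $W$ to be generic for all nonzero $\Lambda y_i$, without changing its signs on the subsample. The sep-distance of two directions is at most the Hamming distance of the resulting sets. The classes of Lemma 12 therefore give those of Definition 4. ∎

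## Appendix B Proofs of Lemmas 9 and 10

We use the partition theorem of Matoušek (1992). A set of $L$ points in $\mathbb R^D$, $D\ge2$, can be divided into $O(r)$ classes of size $O(L/r)$, for any $1\le r\le L/2$. Each class lies in a relatively open simplex, and every hyperplane meets without containing only $O(r^{1-1/D})$ of these simplices. The construction is deterministic and takes time $O(L^{1+\delta})$.

*Proof of Lemma 9* We first describe how to compress a list of $L\le n$ data vectors with positive integer weights of total at most $\omega\le n$. Scale the vectors onto the boundary of $[-1,1]^d$ and merge equal ones. Divide them into $O(\log n)$ sets, each lying on one facet and having weights within a factor of two.

Keep sets of fewer than $2r$ points unchanged. Apply the partition theorem to the others, and replace each class by one member carrying the weight of the class. This preserves total weight and changes every halfspace count by $O(\omega r^{-1/D})$. An error of at most $\zeta\le\omega$ is thus achieved with $\tilde O((\omega/\zeta)^D)$ vectors, in time $\tilde O(\rho L)$.

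Now put $J=\lceil1/\delta\rceil+1$ and build a tree of simplices with root $\Delta$. A node at depth $j$ holds a constant offset, a crossing list of total weight at most $u/\rho^j$, and at most $k/\rho^j$ crossing queries. It is a leaf if $u/\rho^j\le s/2$, which happens by depth $J$.

At any other node, compress the list with error $s/(2J)$. Apply Lemma 8 to the compressed list with $\tau=u/\rho^{j+1}$, and to the crossing queries with $\tau=k/\rho^{j+1}$. Triangulate the joint arrangement into $\tilde O(\rho^D)$ children. For each child, pass on the crossing vectors and queries, and add the contribution of the other vectors to the offset.

At generic points of a leaf, the offset differs from $f$ by at most $J\cdot s/(2J)+s/2=s$. The leaves cover $\Delta$ up to a nowhere dense set. Hence the least offset of a leaf meeting a query is within $s$ of its answer. These least offsets are computed from the leaves upwards, with each node treating only its crossing queries and the trivial query.

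There are $\tilde O(\rho^{Dj})$ nodes at depth $j$. For $j\ge1$, each receives $\tilde O((u/(\rho^{j-1}s))^D)$ vectors and at most $k/\rho^j$ crossing queries. Each item costs $\rho^{O(1)}$ time, and $\rho^j\le2\rho u/s$. Summing over the depths, and adding the cost of the root, proves the lemma. ∎

We need two further facts about simple arrangements of $N$ hyperplanes.

- In $\mathbb R^D$, the sum over cells of their squared numbers of faces is $O(N^D\log^{\lfloor D/2\rfloor-1}N)$ (Aronov et al. 1994).
- In $\mathbb R^e$, the number of vertices strictly separated from a given generic point by at most $\beta\ge1$ hyperplanes is $O(N^{\lfloor e/2\rfloor}\beta^{\lceil e/2\rceil})$ (Clarkson and Shor 1989).

*Proof of Lemma 10* For the analysis only, translate the members of $R$ and $Z$ by sufficiently small generic amounts. Afterwards, any hyperplanes with a common point, including the facet hyperplanes of $\Delta$, have independent normals. The two facts above apply, since a further small perturbation makes the arrangement simple without changing it inside $\overline\Delta$.

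Every cell $C$ persists as a simple polytope $\tilde C$ with the same sign vector. Let $c(C)$ be the number of vertices of $\tilde C$. Every piece in (b) persists in the same way.

This perturbation cannot decrease the number of flags of a piece. A set of $D$ inequalities defining a perturbed vertex also defines a feasible vertex before the perturbation. The new normal fan therefore refines the old one, and each flag of the old fan contains its own flag of the new fan. A simple polytope has $D!$ flags at each vertex, and each vertex belongs to at most $2^D$ cells or pieces. It thus suffices to count vertices.

(a) Vertices of two cells at distance at most $\beta$ are strictly separated by at most $\beta$ hyperplanes. Keep the facets of $\Delta$, and keep each member of $R$ independently with probability $1/(\beta+1)$. With probability at least $e^{-1}(\beta+1)^{-2D}$, all hyperplanes defining such a pair of vertices are kept and none separating them is kept. The two are then vertices of a common cell of the subsample. The first fact bounds the number of these pairs in every subsample. Taking expectations proves (a).

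(b) A vertex of a perturbed piece is either a vertex of some $\tilde C$, $C\in\mathcal N$, or lies on exactly $j\ge1$ of the added hyperplanes. In the second case, fix those $j$ hyperplanes, in at most $t^j$ ways. Their intersection is a $(D-j)$-flat, which by transversality meets the interior of some $\tilde C$, $C\in\mathcal N$. Choose a point of the flat there. Every vertex being counted on the flat is strictly separated from this point by at most $\beta$ hyperplanes. By the second fact there are $O(\beta^DN^{(D-j)/2})$ such vertices, a bound that is trivial for $j=D$. Summing over $j$ proves (b). ∎
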